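# A Short Proof that Problem *y*-check is Strongly NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problem *y*-check asks whether rectangles with prescribed horizontal positions can be moved vertically so as to fit, without overlapping, in a strip of given height. It is the slave problem in the Benders' decomposition for strip packing of Côté, Dell'Amico and Iori, who proved it strongly NP-complete by nesting copies of a nine-item gadget. The same theorem follows from an earlier reduction of Stockmeyer for dynamic storage allocation. We give a direct reduction from 3-Partition that uses neither recursion nor induction. It is based on one staircase of identical bars, each of which is fixed in place by two inequalities. With some filler items, the reduction also covers inputs that are optimal solutions of the master problem.

**Keywords:** Strip packing, dynamic storage allocation, strong NP-completeness, 3-Partition.

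## 1 Introduction

An instance of the *Strip Packing Problem* consists of a strip of width $W$ and of $n$ rectangular items, where item $j$ has width $w_j$ and height $h_j$. All these data are positive integers. One looks for a packing of least height, with no overlaps and no rotations.

Côté et al. (2013) solve this problem in two stages. A master problem, denoted $\mathrm{P}|cont|\mathrm{C}_{\max}$, divides the strip into $W$ unit-width *columns* and assigns each item $j$ to $w_j$ consecutive columns. The *load* of a column is the total height of the items that cover it, and the master minimizes the largest load, called the *makespan*. The second stage looks for the vertical coordinates.

**Definition 1** (*y*-check) *The input is an assignment of each item $j$ to $w_j$ consecutive columns, having makespan $z$. The question is whether there is a* feasible packing, *that is, a choice of values $y_j\in[0,z-h_j]$ such that items covering a common column have pairwise disjoint intervals $[y_j,y_j+h_j)$.*

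Theorem 1 of Côté et al. (2013) states that *y*-check is strongly NP-complete. The difficult part of the proof is to force a column to split into $m$ empty *buckets* of equal height, into which the numbers of a 3-Partition instance must then be packed. We obtain all the buckets at once, by using separators that are taller than the empty space in the columns that position them.

### 1.1 Main Contributions of this Paper

- We force $m$ buckets with a frame of $3m+1$ items of two kinds. The position of each separator is read from at most two columns (Lemma 1).
- We deduce that *y*-check is strongly NP-complete (Theorem 1). The only external result used is the strong NP-completeness of 3-Partition.
- We show that the same holds when every column has load exactly $z$, so that the input is optimal for the master (Corollary 1).

## 2 Preliminaries

We fix the terminology and then review the earlier proofs.

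### 2.1 Notation

The *floor* is the line at height $0$, and the *ceiling* is the line at height $z$. The *slack* of a column is $z$ minus its load. In any feasible packing, it equals the total empty height in that column. Turning a packing *upside down*, that is, replacing each $y_j$ by $z-h_j-y_j$, preserves feasibility.

Our strips have width $2m+1$, and we number the columns from $-m$ to $m$. Adding $m$ gives the usual $x$-coordinates.

### 2.2 Prior Work

If columns are read as time steps and heights as memory sizes, *y*-check becomes *Dynamic Storage Allocation* with storage size equal to the maximum load (Garey and Johnson 1979, problem SR2). Stockmeyer proved this problem NP-complete by a reduction from 3-Partition, which is reproduced in Appendix A of Buchsbaum et al. (2006). His instances have uniform load and use only heights 1 and 2. The restriction on the heights is not part of Theorem 1, and we do not recover it. As we recall his argument, it forces an order on unit items through a long chain of departures and re-arrivals, one adjacency at a time. Hardness results are also given by Ślusarek (1987) and Duin and van der Sluis (2006), whose proofs we have not been able to compare with ours.

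Côté et al. (2013) first force two buckets with nine items. They then place two copies of this gadget in the buckets of a larger one, and iterate. After $k=\lceil\log_2 m\rceil$ levels they have $9(2^k-1)$ items, with sizes and coordinates that depend on the level, and they plug the $2^k-m$ surplus buckets.

Their nine-item gadget is the closest antecedent of our frame. It is a staircase of three unit-height bars, and our way of forcing the two extreme bars to the floor and the ceiling is taken from it. A similar staircase appears in Figure 1 of Buchsbaum et al. (2006). Creating buckets with immovable separators is the classical "enforcer" technique of Garey and Johnson (1979) for sequencing with release times and deadlines.

The new step is to lengthen the staircase and make its bars tall. Every inner bar is then located directly from the two extreme ones. No information has to be passed along a chain of items or through nested levels.

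## 3 Complexity of Problem *y*-check

We first describe the frame, and then use it in the reduction.

### 3.1 The Frame

Given positive integers $m$ and $B$, let

$$K=mB,\qquad P=K+B,\qquad z=mP+K.$$

The *frame*, shown in Figure 1, consists of the following items:

- for $i=0,1,\dots,m$, *bar $i$*, which has height $K$ and covers columns $i-m,\dots,i$;
- for $i=1,\dots,m$, two *posts* of width 1 and height $iP$, one in column $i$ and one in column $-i$.

```
  z  +---+---+---+---------------+
     |   |   |   |     bar 3     |
 3P  |   |   | P +---+-------+---+
     |   |2P |   |S3 |///////|   |
     |   |   +---+---+-------+   |
     |3P |   |     bar 2     |   |
 2P  |   |   +---+---+---+---+   |
     |   |   |///|S2 |///|   |   |
     |   +---+---+---+---+   |   |
     |   |     bar 1     |   |3P |
  P  |   +-------+---+---+   |   |
     |   |///////|S1 |   |2P |   |
     +---+-------+---+ P |   |   |
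     |     bar 0     |   |   |   |
  0  +---------------+---+---+---+
      -3  -2  -1   0   1   2   3
```

Figure 1: The frame for $m=3$ (not to scale). Posts are labeled by their heights, S1, S2 and S3 are the buckets, and hatched areas are unused.

All bars cover column $0$. For $1\le i\le m$, column $i$ contains bars $i,\dots,m$ and one post, while column $-i$ contains bars $0,\dots,m-i$ and one post. Each of these two columns therefore has slack

$$z-(m-i+1)K-iP=(m-i)B<K. \tag{1}$$

We write $b_i$ for the $y$-coordinate of bar $i$.

**Lemma 1** *The frame has a feasible packing with $b_i=iP$ for $i=0,\dots,m$. Moreover, every feasible packing of the frame satisfies these equalities, possibly after being turned upside down.*

**Proof** Set $b_i=iP$, put the posts of the positive columns on the floor, and put the other posts against the ceiling. The bars are disjoint because $P>K$. The post in column $i$ ends at $iP$, the bottom of bar $i$. The post in column $-i$ starts at $z-iP=(m-i)P+K$, the top of bar $m-i$. Hence the packing is feasible.

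Now take any feasible packing. By (1), column $-m$ is completely filled by bar $0$ and one post, so bar $0$ touches the floor or the ceiling. Column $m$ shows the same for bar $m$. These two bars share column $0$, so they are at opposite ends. Turning the packing upside down if necessary, we have $b_0=0$ and $b_m=mP$.

Let $0<i<m$. All bars in column $i$ lie above bar $0$, and so start at height at least $K$. But the slack of this column is less than $K$, so one of its items starts below height $K$. That item must be the post, which therefore lies below bar $i$. Thus

$$b_i\ge iP.$$

Symmetrically, the bars $0,\dots,i$ in column $-(m-i)$ lie below bar $m$, and so end at height at most $z-K$. By (1), the post of this column ends above $z-K$, and therefore lies above bar $i$. Thus $b_i+K+(m-i)P\le z$, that is,

$$b_i\le iP. \qquad\square$$

### 3.2 The Reduction

**Definition 2** (3-Partition) *The input consists of positive integers $B$ and $s_1,\dots,s_{3m}$ with $\sum_j s_j=mB$. The question is whether $\{1,\dots,3m\}$ can be partitioned into sets $S_1,\dots,S_m$ such that $\sum_{j\in S_i}s_j=B$ for every $i$.*

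This problem is strongly NP-complete, even when $B/4<s_j<B/2$ for all $j$, in which case each $S_i$ must be a triple (Garey and Johnson 1979, problem SP15).

**Theorem 1** *Problem $y$-check is NP-complete in the strong sense.*

**Proof** Since the heights are integers, rounding down all the $y_j$ keeps a packing feasible. An integer packing is thus a certificate, and the problem is in NP.

Given an instance of 3-Partition, take the frame and add to column $0$ a *weight item* of width 1 and height $s_j$, for $j=1,\dots,3m$. Column $0$ now has load $(m+1)K+mB=z$, and by (1) no column has larger load. We have therefore built a *y*-check instance of makespan $z$. It has $6m+1$ items, it is computed in polynomial time, and none of its numbers exceeds $z=m(m+2)B$.

When $b_i=iP$ for all $i$, the bars leave free in column $0$ exactly $m$ separate buckets, each of height $P-K=B$. If a partition $S_1,\dots,S_m$ exists, pack the frame as in Lemma 1 and stack the weight items of $S_i$ in the $i$-th bucket.

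Conversely, Lemma 1 shows that every feasible packing has these buckets, and each weight item lies within one of them. The weight items have total height $mB$, so every bucket receives total height exactly $B$. This is the required partition. $\square$

In the decomposition of Côté et al. (2013), the slave receives optimal master solutions whose $x$-coordinates are *normal patterns*. This means that the $x$-coordinate of each item is the total width of some subset of the other items. The problem remains hard on such inputs.

**Corollary 1** *Problem $y$-check is strongly NP-complete on instances in which every column has load exactly $z$ and every $x$-coordinate is a normal pattern. Such instances are optimal $\mathrm{P}|cont|\mathrm{C}_{\max}$ solutions.*

The short padding argument is in the Appendix.

## 4 Conclusions

The strong NP-completeness of *y*-check comes down to inequality (1). A column whose slack is smaller than a bar must have its post on the intended side of its bars. The posts then act as release times and deadlines, and the classical bucket argument applies. The strip width in our reduction grows with $m$, so the proof makes no claim about strips of fixed width.

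## References

Buchsbaum, A.L., A. Efrat, S. Jain, S. Venkatasubramanian, K. Yi. 2006. Restricted strip covering and the sensor cover problem. arXiv:cs/0605102.

Côté, J.-F., M. Dell'Amico, M. Iori. 2013. Combinatorial Benders' cuts for the strip packing problem. Technical report CIRRELT-2013-27. Journal version: *Operations Research* **62** (2014) 643–661.

Duin, C.W., E. van der Sluis. 2006. On the complexity of adjacent resource scheduling. *Journal of Scheduling* **9** 49–62.

Garey, M.R., D.S. Johnson. 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W.H. Freeman, San Francisco.

Ślusarek, M. 1987. NP-completeness of storage allocation. *Jagiellonian University Scientific Papers, Informatics* **3**.

## 5 Appendix

### 5.1 Proof of Corollary 1

Take the instance built for Theorem 1. For $i=1,\dots,m$, add $m-i$ items of width 1 and height $B$ to each of the columns $i$ and $-i$. This adds $m(m-1)$ items, and by (1) every load becomes $z$. The total item area is then $Wz$, so no assignment has smaller makespan.

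The answer does not change. Deleting the new items from a feasible packing leaves a feasible packing of the original instance. Conversely, in the packing built from a partition, the $m-i+1$ bars of column $\pm i$ enclose $m-i$ empty gaps of height $B$, and these receive the new items.

Finally, every $x$-coordinate lies in $\{0,\dots,2m\}$. For each item there are at least $5m-1\ge 2m$ other items of width 1, so its $x$-coordinate is a normal pattern. $\square$
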